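# Balanced weights for overlapping multisplittings of a symmetric positive definite matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an arbitrary symmetric positive definite matrix whose indices are covered by arbitrary overlapping blocks. Take the local matrices from a Stieltjes matrix $S$ with $S-A$ positive semidefinite, for instance a diagonally compensated reduction of $A$. We prove that there are nonnegative diagonal weighting matrices, supported on the blocks, for which the undamped multisplitting method and its symmetrization are strict contractions in the energy norm of $A$.

When the blocks of $S$ are solved exactly, the method is restricted additive Schwarz. The weights can then be chosen so that its symmetric part lies between $1/(12\nu)$ and $3/2$ times the additive Schwarz preconditioner, where $\nu$ is the largest number of blocks sharing an index. We also prove a square-root iteration bound for one-level GMRES in the energy inner product. The weights are fixed points of a local smoothing step. For exact solves, averaging a prescribed number of such steps gives contraction with arbitrarily little damping.

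*Keywords:* Multisplitting; Diagonally compensated reduction; Restricted additive Schwarz method; Symmetric positive definite matrix

## 1. Introduction

We study parallel iterative methods for the linear system

$$Ax=b, \tag{1.1}$$

with a symmetric positive definite (s.p.d.) matrix $A$. The multisplitting method of O'Leary and White [1] combines several splittings through diagonal weighting matrices $E_k$. Its work is distributed by letting $E_k$ vanish outside the block of processor $k$. The convergence theorem of [1] for s.p.d. matrices excludes this choice, since it requires every $E_k$ to be a multiple of the identity. White [2] treated matrices in dissection form. Cao and Liu [3] reached all s.p.d. matrices by symmetrizing the method and using the diagonally compensated reduction of Axelsson and Kolotilina [4]. Their argument is tied to one family of block triangular splittings of a disjoint partition.

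The best known overlapping multisplitting is the restricted additive Schwarz (RAS) method [5]. For M-matrices it converges in a weighted maximum norm [6], but that theory does not give the energy estimates available for additive Schwarz. Such estimates have been obtained for a modified symmetric method [7], in one dimension [8], and with a sufficiently rich spectral coarse space [9]. In general RAS need not decrease the energy [10], and it lies outside the usual symmetric theory [11].

In this paper we show that a suitable choice of weights removes these difficulties. We take the local matrices from a Stieltjes matrix that dominates $A$, and impose on the weights one local condition, which we call *balance*. Balanced weights exist for every cover. With them the method decreases the energy of the error for every s.p.d. $A$, with no damping, symmetrization or coarse space (Theorem 1). For exact local solves, the condition number estimates of additive Schwarz pass to the symmetrized method, with any Galerkin coarse space and a loss proportional to the overlap multiplicity (Theorem 2). Theorem 3 treats one-level GMRES, and Theorem 4 the computation of the weights. Two examples show that neither the reduction nor the choice of weights can be omitted.

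The smoothing step that defines the weights is close to the restricted smoothing used by Møyner and Lie [12] to construct multiscale basis functions. Here it is used to weight the local solutions.

## 2. Preliminaries

Inequalities $X\ge Y$ are entrywise. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite, and $\|x\|_X^2=x^*Xx$. The vector of ones is $\mathbf 1$. Products and quotients of vectors are taken entrywise.

A Z-matrix has nonpositive off-diagonal entries, and a Stieltjes matrix is an s.p.d. Z-matrix. A Z-matrix $X$ is a nonsingular M-matrix if and only if $Xv>0$ for some $v>0$. The symmetric nonsingular M-matrices are exactly the Stieltjes matrices (cf. [13]). The comparison matrix $\langle X\rangle$ has diagonal entries $|x_{ii}|$ and off-diagonal entries $-|x_{ij}|$. If it is a nonsingular M-matrix, $X$ is an H-matrix.

We recall the reduction of [4]. Let $A_+$ consist of the positive off-diagonal entries of $A$. Choose $w>0$, define a diagonal matrix $\Delta$ by $\Delta w=A_+w$, and put $\widehat A=A-A_++\Delta$. Then

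$$x^T(\widehat A-A)x=\frac12\sum_{i,j}(A_+)_{ij}w_iw_j\Big(\frac{x_i}{w_i}-\frac{x_j}{w_j}\Big)^2\ge0, \tag{2.1}$$

so $\widehat A$ is a Stieltjes matrix. Throughout, $S$ denotes any Stieltjes matrix, $\sigma$ any number and $v$ any vector such that

$$A\preceq S\preceq\sigma A,\qquad v>0,\qquad Sv\ge0. \tag{2.2}$$

One can always take $S=\widehat A$. If $A$ is a Stieltjes matrix, one can take $S=A$ and $\sigma=1$.

Let the sets $\Omega_1,\dots,\Omega_K$ cover $\{1,\dots,n\}$, with each index in at most $\nu$ of them. Let $R_k$ be the restriction to $\Omega_k$ and $S_k=R_kSR_k^T$. For each $k$ choose a

$$\text{Z-matrix } M_k\ge S_k. \tag{2.3}$$

It is a nonsingular M-matrix and need not be symmetric. Examples are the Jacobi, Gauss–Seidel, band and block triangular parts of $S_k$. We speak of *exact solves* if $M_k=S_k$ for all $k$.

*Weights* are matrices $E_k=\operatorname{diag}(e_k)\ge0$ such that $e_k$ vanishes outside $\Omega_k$ and $\sum_kE_k=I$. Extending $M_k$ by the identity outside $\Omega_k$, we obtain a multisplitting of $A$ in the sense of [1].

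The following result is needed only for Theorem 3.

**Lemma 1** (cf. [14]). *Let $X$ be an operator on a finite-dimensional complex Hilbert space, and let $\varphi$ be holomorphic near its numerical range $W(X)$. Then $\|\varphi(X)\|\le(1+\sqrt2)\max_{W(X)}|\varphi|$.*

## 3. Main results

Put

$$B_k=R_k^TM_k^{-1}R_k,\qquad P=\sum_kE_kB_k,\qquad G=\tfrac12(P+P^T),\qquad B=\sum_kB_k .$$

The multisplitting method and the symmetric multisplitting method are

$$x^{m+1}=x^m+\omega P(b-Ax^m),\qquad x^{m+1}=x^m+\omega G(b-Ax^m). \tag{3.1}$$

They are undamped when $\omega=1$. For exact solves, $P$ is the RAS preconditioner of $S$ and $B$ is its additive Schwarz preconditioner.

We call the weights *balanced* if there is a diagonal matrix $D$, the same for all blocks, such that

$$M_k^TR_kE_kv=R_kDE_kv,\qquad k=1,\dots,K. \tag{3.2}$$

All our assertions are invariant under the congruence by $\operatorname{diag}(v)$, which leaves the $E_k$ unchanged. In the construction and the proofs we therefore take $v=\mathbf 1$, and write $\gamma=S\mathbf 1\ge0$.

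We first express (3.2) as a fixed point equation. Let $\Lambda=\operatorname{diag}(\lambda_i)$, where $\lambda_i=2\max\{(M_k)_{ii}: i\in\Omega_k\}$, and put

$$C=(c_{ij})=\Lambda-S,\qquad C_k=R_k^T(R_k\Lambda R_k^T-M_k)R_k .$$

By (2.3), $0\le C_k\le C$, and the diagonal of $C_k$ is positive on $\Omega_k$. One *smoothing step* replaces the weights $e_k$ by

$$e_k^+=\frac{C_k^Te_k}{\sum_lC_l^Te_l}. \tag{3.3}$$

This is a damped Jacobi sweep in each block, followed by normalization. With $D=\operatorname{diag}(d_i)=\Lambda-\operatorname{diag}(\sum_lC_l^Te_l)$, it reads

$$C_k^Te_k=(\Lambda-D)e_k^+ . \tag{3.4}$$

Since $\sum_lC_l^Te_l\le C\mathbf 1=\Lambda\mathbf 1-\gamma$, we have $D\ge0$. The weights are balanced exactly when $e_k^+=e_k$ for all $k$, and then the matrices $D$ in (3.2) and (3.4) agree.

**Lemma 2.** *Balanced weights exist. For exact solves they can be chosen so that, in addition,*

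$$R_kDR_k^T\preceq S_k,\qquad k=1,\dots,K. \tag{3.5}$$

**Proof.** The systems of weights form a compact convex set. For $\varepsilon>0$, replace each $C_k^Te_k$ in (3.3) and in the definition of $D$ by $C_k^Te_k+\varepsilon R_k^T\mathbf 1$. The resulting map is continuous, so it has a fixed point by Brouwer's theorem. At this point

$$R_ke_k>0,\qquad (M_k^T-R_kDR_k^T)R_ke_k=\varepsilon\mathbf 1 .$$

Hence $M_k^T-R_kDR_k^T$ is a nonsingular M-matrix, and it is positive definite if $M_k=S_k$. Let $\varepsilon\to0$ along a sequence for which the weights, and hence $D$, converge. □

We next derive two identities valid for arbitrary weights. Fix $f\in\mathbb R^n$ and put

$$u_k=B_kf,\qquad g=\sum_ke_ku_k=Pf,\qquad h=\sum_ke_ku_k^2,\qquad p=f^Tg=f^TGf .$$

Define $g^+$ and $h^+$ in the same way from the $e_k^+$, with the same $u_k$. By convexity, $h\ge g^2$ and $h^+\ge(g^+)^2$. For $c_{ij}>0$ let

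$$\theta_{kij}=\frac{(C_k)_{ij}}{c_{ij}}\in[0,1],\qquad g_{ij}=\sum_ke_{ki}\theta_{kij}u_{kj},\qquad F_{ij}=g_{ji}-g_{ij}.$$

For arrays indexed by these pairs, write $\langle X,Y\rangle=\frac12\sum_{i,j}c_{ij}X_{ij}Y_{ij}$ and $|X|^2=\langle X,X\rangle$. With $(\nabla x)_{ij}=x_i-x_j$ we have

$$\|x\|_S^2=|\nabla x|^2+\sum_i\gamma_ix_i^2 . \tag{3.6}$$

Finally, set

$$J=\sum_{i,j}c_{ij}\sum_ke_{ki}\big[\theta_{kij}(u_{ki}-u_{kj})^2+(1-\theta_{kij})u_{ki}^2\big].$$

**Lemma 3.** *For all weights and all $x\in\mathbb R^n$,*

$$\langle F,\nabla x\rangle=x^T\big[f-Dg^++\Lambda(g^+-g)\big], \tag{3.7}$$

$$2p=J+\sum_i\big[\gamma_ih_i+d_ih_i^++\lambda_i(h_i-h_i^+)\big], \tag{3.8}$$

$$J\ge\sum_{i,j}c_{ij}(g_i-g_{ij})^2\ge\tfrac12|\nabla g+F|^2 . \tag{3.9}$$

**Proof.** For $i\in\Omega_k$, the local equation and Eq. (3.4) are

$$\sum_jc_{ij}\theta_{kij}u_{kj}=\lambda_iu_{ki}-f_i,\qquad \sum_jc_{ij}\theta_{kji}e_{kj}=(\lambda_i-d_i)e_{ki}^+ . \tag{3.10}$$

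Multiply the first by $e_{ki}$ and the second by $u_{ki}$, and sum over $k$. This gives

$$\sum_jc_{ij}g_{ij}=\lambda_ig_i-f_i,\qquad \sum_jc_{ij}g_{ji}=(\lambda_i-d_i)g_i^+ .$$

Since $F$ is antisymmetric, $\langle F,\nabla x\rangle=\sum_ix_i\sum_jc_{ij}F_{ij}$, and (3.7) follows.

The bracket in $J$ equals $u_{ki}^2-2\theta_{kij}u_{ki}u_{kj}+\theta_{kij}u_{kj}^2$. Summing the three terms by means of $C\mathbf 1=\Lambda\mathbf 1-\gamma$ and (3.10), we obtain

$$J=\sum_i(\lambda_i-\gamma_i)h_i-2\sum_i(\lambda_ih_i-f_ig_i)+\sum_i(\lambda_i-d_i)h_i^+ .$$

This is (3.8).

For fixed $i,j$, the numbers $e_{ki}\theta_{kij}$ and $e_{ki}(1-\theta_{kij})$ form a probability distribution. The corresponding values $u_{ki}-u_{kj}$ and $u_{ki}$ have mean $g_i-g_{ij}$. Convexity gives the first inequality of (3.9), term by term. The second follows from

$$(g_i-g_{ij})^2+(g_j-g_{ji})^2\ge\tfrac12(g_i-g_j+F_{ij})^2 . \qquad\square$$

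**Theorem 1.** *Let $A$ be s.p.d., assume (2.2) and (2.3), and let the weights be balanced. Then for every real $f$,*

$$\|Pf\|_S^2+\|f-DPf\|_{S^{-1}}^2\le2f^TGf,\qquad \|Pf\|_D^2\le2f^TGf . \tag{3.11}$$

*For $0<\omega\le1$,*

$$\|I-\omega GA\|_A\le\|I-\omega PA\|_A<1. \tag{3.12}$$

*In particular, both undamped methods (3.1) converge, $G$ is s.p.d., and the eigenvalues of $GA$ lie in $(0,2)$.*

**Proof.** Here $g^+=g$ and $h^+=h$. Eq. (3.8) gives

$$2p\ge J+\gamma^Th+\|g\|_D^2,$$

which proves the second inequality of (3.11). By (3.9), and by (3.7) with $x=g$,

$$J\ge\tfrac12|\nabla g|^2+\tfrac12|F|^2+p-\|g\|_D^2 .$$

The terms containing $D$ cancel when these estimates are combined. Therefore

$$2p\ge|\nabla g|^2+|F|^2+2\gamma^Th\ge\|g\|_S^2+|F|^2+\gamma^Th . \tag{3.13}$$

By (3.6) and (3.7), $x^T(f-Dg)\le|F|\,\|x\|_S$ for all $x$. Thus $\|f-Dg\|_{S^{-1}}\le|F|$, and (3.11) is proved.

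We claim that $\|g\|_S^2<2p$ unless $f=0$. Suppose that $\|g\|_S^2=2p$. Then $F=0$ and $\gamma^Th=0$, and both inequalities in (3.9) are equalities term by term. Equality in the second one, together with $F=0$, gives $g_{ij}=g_{ji}=(g_i+g_j)/2$ whenever $c_{ij}>0$.

Suppose that $h_i=0$ and $c_{ij}>0$. If $e_{kj}\theta_{kji}>0$, then $e_{ki}>0$ by (3.10), and so $u_{ki}=0$. Hence $g_{ji}=0$, and the term of $J$ belonging to the pair $(j,i)$ equals $c_{ij}h_j$. Since $g_i=0$, we also have $g_j=2g_{ji}-g_i=0$. Equality in the first inequality of (3.9) now gives

$$h_j=(g_j-g_{ji})^2=0 .$$

Thus the zero set of $h$ is a union of connected components of the graph of $S$. As $S$ is nonsingular, every component contains an index with $\gamma_i>0$, and there $h_i=0$. Consequently $h=0$ and $g=0$, and (3.7) gives $f=0$. This proves the claim.

For $x\ne0$ take $f=Ax$. Since $A\preceq S$,

$$\|x-\omega PAx\|_A^2\le\|x\|_A^2-2\omega p+\omega^2\|g\|_S^2 . \tag{3.14}$$

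By the claim, the right side is less than $\|x\|_A^2$ for $0<\omega\le1$. Finally, $I-\omega GA$ is the mean of $I-\omega PA$ and its adjoint in the $A$-inner product. This proves (3.12), and the remaining assertions follow with $\omega=1$. □

We now turn to the rate of convergence. For any matrix $Z$ of full column rank, let $Q=Z(Z^TAZ)^{-1}Z^T$ be the coarse correction. We also allow $Q=0$. Put

$$\mu=\lambda_{\min}\big((B+Q)A\big).$$

For exact solves, this is the quantity that the theory of additive Schwarz methods bounds from below. We write $\kappa$ for the ratio of the extreme eigenvalues.

**Theorem 2.** *Assume (2.2), let the solves be exact, and let the weights be balanced and satisfy (3.5). Then*

$$\frac1{12\nu}B\preceq G\preceq\frac32B . \tag{3.15}$$

*For every coarse correction $Q$ and $0<\omega<1$,*

$$\kappa\big((G+Q)A\big)\le\min\Big\{\frac{36\nu}{\mu},\ 18\nu\,\kappa\big((B+Q)A\big)\Big\}, \tag{3.16}$$

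$$\|(I-QA)(I-\omega PA)(I-QA)\|_A^2\le1-\frac{\omega(1-\omega)\mu}{6\nu}. \tag{3.17}$$

**Proof.** Let $q=f^TBf=\sum_k\|u_k\|_S^2$. For exact solves and $i\in\Omega_k$, the bracket in $J$ equals $(u_{ki}-u_{kj})^2$. Hence $J+\gamma^Th\le2q$. By (3.5), $\sum_id_ih_i\le q$. Eq. (3.8) gives $2p\le3q$, which is the upper bound in (3.15).

Let $w=Bf=\sum_ku_k$. At most $\nu$ summands contribute to an entry $w_i$, and at most $2\nu$ to a difference $w_i-w_j$. By (3.5) and (3.6),

$$\|w\|_S^2\le2\nu q,\qquad \|w\|_D^2\le\nu q . \tag{3.18}$$

Using (3.11), we get

$$q=w^T(f-Dg)+w^TDg\le(1+\sqrt2)\sqrt{2\nu pq}.$$

Thus $q\le12\nu p$, and (3.15) is proved. Since $\lambda_{\max}((G+Q)A)\le3$ by Theorem 1, both bounds in (3.16) follow.

Let $x$ lie in the range of the $A$-orthogonal projection $I-QA$, and let $f=Ax$. Then $Qf=0$, so

$$p\ge\frac{f^T(B+Q)f}{12\nu}\ge\frac{\mu}{12\nu}\|x\|_A^2 .$$

Inserting this and $\|g\|_S^2\le2p$ in (3.14) proves (3.17). □

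The order $1/\nu$ in (3.15) cannot be improved: if all $\nu$ blocks equal the whole index set, then $G=B/\nu$ for any weights. The next corollary is a typical application. It needs no angle condition beyond shape regularity.

**Corollary 1.** *Let $A$ be the piecewise linear finite element matrix of the Dirichlet Laplacian on a shape-regular triangulation in two or three dimensions. Assume the standard two-level setting of [15, Chapter 3], with subdomains and coarse elements of size $H$, overlap $\delta$ and bounded covering number. Let $S=\widehat A$, with $w=\mathbf 1$ in (2.1), and choose the solves and weights as in Theorem 2. Then*

$$\kappa((G+Q)A)=O(1+H/\delta).$$

*The two-level RAS iteration in (3.17), with $\omega=1/2$, halves the energy norm of the error in $O(1+H/\delta)$ steps. The constants do not depend on the mesh size or the number of subdomains.*

**Proof.** By shape regularity, each term $(A_+)_{ij}(x_i-x_j)^2$ is at most a constant times the energy of $x$ on the elements containing the edge $ij$. By (2.1), $\sigma$ can therefore be taken bounded. The stable decomposition in [15, Chapter 3] gives

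$$\lambda_{\min}\Big(\big(Q+\sum_kR_k^T(R_kAR_k^T)^{-1}R_k\big)A\Big)\ge\frac{c}{1+H/\delta}.$$

Since $S_k\preceq\sigma R_kAR_k^T$, we have $\mu\ge c/(\sigma(1+H/\delta))$. Now apply Theorem 2. □

Since $G$ is s.p.d., it can be used with conjugate gradients. The first inequality of (3.11) also controls the skew-symmetric part of $P$. At one level this gives square-root acceleration without symmetrization.

**Theorem 3.** *Under the assumptions of Theorem 1, let $\alpha=\lambda_{\min}(GA)$. There is a real polynomial $\psi$ of degree at most $28\sqrt{\sigma/\alpha}$, with $\psi(0)=1$, such that*

$$\|\psi(PA)^j\|_A\le(1+\sqrt2)\,2^{-j},\qquad j=1,2,\dots .$$

*Hence, for $0<\varepsilon<1$, GMRES for $PAx=Pb$ in the $A$-inner product reduces the residual by the factor $\varepsilon$ in $O(\sqrt{\sigma/\alpha}\,\log(2/\varepsilon))$ steps. Under the assumptions of Theorem 2, $\alpha\ge\lambda_{\min}(BA)/(12\nu)$.*

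**Proof.** We have $x^TAPAx\ge\alpha\|x\|_A^2$, so $PA$ is invertible and $\|(PA)^{-1}\|_A\le1/\alpha$. In the $A$-inner product, a point of the numerical range of $(PA)^{-1}$ has the form

$$\zeta=\xi+\mathrm i\eta=g^*f,\qquad g=Pf\in\mathbb C^n,\qquad \|g\|_A=1 .$$

Let $s=\|g\|_S^2\in[1,\sigma]$. The inequalities (3.11) compare real symmetric matrices, so they also hold for complex vectors. Since $\eta=\operatorname{Im}g^*(f-Dg)$, they give

$$\eta^2\le s(2\xi-s).$$

It follows that $\xi\ge1/2$ and $|\eta|\le\xi$, and that

$$2(\operatorname{Im}\sqrt\zeta)^2=\frac{\eta^2}{|\zeta|+\xi}\le\sigma .$$

For $z=1/\zeta$ we deduce

$$\alpha\le|z|\le2,\qquad |z|^2\le2\operatorname{Re}z,\qquad |z|\le\sqrt2\operatorname{Re}z,\qquad |\operatorname{Im}\sqrt z|\le\sqrt\sigma\operatorname{Re}z .$$

In particular $|1-z/2|\le e^{-\operatorname{Re}z/4}$.

Let $\vartheta=\arcsin(\sqrt z/2)$. On the disc of radius $1/\sqrt2$, the function $\arcsin$ is real on the real axis and its derivative has modulus at most $\sqrt2$. Therefore $|\operatorname{Im}\vartheta|\le\sqrt{\sigma/2}\operatorname{Re}z$.

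Let $\ell$ be the least odd integer not below $4/\sqrt\alpha$, let $r=\lceil3\ell\sqrt\sigma\rceil$, and define

$$\psi(z)=\Big(1-\frac z2\Big)^r\,\frac{\sin\ell\vartheta}{\ell\sin\vartheta}.$$

This is a real polynomial in $z$ of degree $r+(\ell-1)/2\le4\ell\sqrt\sigma$, and $\psi(0)=1$. Since $\alpha<2$, we have $\ell\le7/\sqrt\alpha$, which gives the stated degree. At the points $z$ considered above,

$$|\psi(z)|\le e^{(\ell\sqrt{\sigma/2}-r/4)\operatorname{Re}z}\,\frac{2}{\ell\sqrt{|z|}}\le\frac12 .$$

Apply Lemma 1 to $X=(PA)^{-1}$ and $\varphi(\zeta)=\psi(1/\zeta)^j$. The assertion about GMRES follows from its minimal residual property, and the last assertion from (3.15). □

Lemma 2 is an existence statement, and we do not claim that repeated smoothing converges. For exact solves, averages of the iterates are sufficient for contraction and for the condition number bound. The number of steps is governed by the local quantity

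$$\tau=\max_k\lambda_{\max}\big(S_k^{-1}R_k\Lambda R_k^T\big),\qquad \Lambda=2\operatorname{diag}(S).$$

**Theorem 4.** *Assume (2.2), let the solves be exact, and let $0<\varepsilon\le1$. Start from the weights $e_k^0$ that divide each index equally among its blocks, and generate $e_k^1,e_k^2,\dots$ by (3.3). For $L\ge1000\,\nu\tau/\varepsilon$, form $P$ and $G$ with the weights $L^{-1}\sum_{t=0}^{L-1}e_k^t$. Then*

$$P^TSP\preceq(2+\varepsilon)G,\qquad G\succeq\frac1{60\nu}B . \tag{3.19}$$

*Consequently (3.12) holds for $0<\omega<2/(2+\varepsilon)$, and $\kappa((G+Q)A)\le240\nu/\mu$. If $Sv>0$ and $\varepsilon$ is so small that $\varepsilon S\preceq\operatorname{diag}(Sv/v)$, then (3.12) also holds for $\omega=1$.*

**Proof.** Attach the index $t$ to the quantities of Lemma 3 at step $t$, and denote averages over $0\le t<L$ by a bar. Then $\bar g=Pf$ and $\bar p=f^TGf$. Let

$$q=f^TBf,\qquad \rho=\frac\tau L\le\frac{\varepsilon}{1000\nu},\qquad \Gamma=\operatorname{diag}(\gamma),\qquad U_t=\sum_i\lambda_ih_i^t .$$

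Diagonal dominance gives $S\preceq\Lambda$, and hence $\|f\|_{\Lambda^{-1}}^2\le q$ and $\tau\ge1$. Thus

$$\|g^t\|_\Lambda^2\le U_t\le\tau q,\qquad |p_t|\le\tau q . \tag{3.20}$$

By (3.8) and (3.9),

$$2p_t\ge\tfrac12|\nabla g^t+F^t|^2+\|g^t\|_\Gamma^2+\|g^{t+1}\|_{D^t}^2+U_t-U_{t+1}. \tag{3.21}$$

Put $y=g^{t+1}-g^t$. Apply $\frac12|X|^2\ge\langle X,Y\rangle-\frac12|Y|^2$ with $Y=\nabla g^{t+1}$, and then use (3.7). This gives

$$\begin{aligned}\tfrac12|\nabla g^t+F^t|^2\ge{}&\tfrac12|\nabla g^t|^2-\tfrac12|\nabla y|^2+p_{t+1}-\|g^{t+1}\|_{D^t}^2\\&+\tfrac12\big(\|g^{t+1}\|_\Lambda^2-\|g^t\|_\Lambda^2+\|y\|_\Lambda^2\big).\end{aligned}$$

Here $|\nabla y|\le\|y\|_\Lambda$. With $\Phi_t=U_t-\frac12\|g^t\|_\Lambda^2\in[0,\tau q]$, we obtain

$$2p_t-p_{t+1}\ge\tfrac12\|g^t\|_{S+\Gamma}^2+\Phi_t-\Phi_{t+1}.$$

Average this inequality, and also (3.21), using convexity and (3.20). With $\Theta=2\bar p+6\rho q$, the results are

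$$\|\bar g\|_{S+\Gamma}^2\le\Theta,\qquad \tfrac12|\nabla\bar g+\bar F|^2+\overline{\|g^{t+1}\|_{D^t}^2}\le\Theta . \tag{3.22}$$

In particular $|\bar F|\le(1+\sqrt2)\sqrt\Theta$.

We next need a substitute for (3.5). Fix $k$. All $e_k^t$ are positive on $\Omega_k$. Let $m_i$ be the geometric mean of $e_{ki}^0,\dots,e_{ki}^{L-1}$. Since $e_{ki}^0/e_{ki}^L\ge1/\nu$, the arithmetic–geometric mean inequality gives

$$\overline{e_{kj}^t/e_{ki}^{t+1}}\ge\nu^{-1/L}m_j/m_i,\qquad i,j\in\Omega_k .$$

For $x$ supported in $\Omega_k$, Eq. (3.4) and the symmetry of $C$ now yield

$$x^T(\Lambda-\bar D)x\ge\nu^{-1/L}\sum_{i,j\in\Omega_k}c_{ij}x_i^2\frac{m_j}{m_i}\ge\nu^{-1/L}x^TCx .$$

Therefore

$$\|x\|_{\bar D}^2\le\|x\|_S^2+(1-\nu^{-1/L})\|x\|_\Lambda^2\le(1+\rho\log\nu)\|x\|_S^2\le2\|x\|_S^2 .$$

For $w=Bf$, the argument for (3.18) shows that $\|w\|_S^2$ and $\|w\|_{\bar D}^2$ are at most $2\nu q$, and that $\|w\|_\Lambda^2\le\nu\tau q$. Averaging (3.7) with $x=w$, we find

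$$\begin{aligned}q&=\langle\bar F,\nabla w\rangle+\overline{w^TD^tg^{t+1}}-L^{-1}w^T\Lambda(g^L-g^0)\\&\le(2+\sqrt2)\sqrt{2\nu q\Theta}+2\sqrt\nu\,\rho q .\end{aligned}$$

As $\nu\rho\le10^{-3}$, this implies $q\le24\nu\Theta=48\nu\bar p+144\nu\rho q$. Hence $q\le60\nu\bar p$ and $\Theta\le(2+\varepsilon)\bar p$. Together with (3.22), this proves (3.19).

The range of $\omega$ follows from (3.14). The first inequality of (3.19) and the Cauchy–Schwarz inequality give $G\preceq(2+\varepsilon)S^{-1}$. Thus $\lambda_{\max}((G+Q)A)\le4$, which gives the condition number bound. Finally, if $\Gamma\succeq\varepsilon S$, then (3.22) gives $(1+\varepsilon)\|\bar g\|_S^2\le(2+\varepsilon)\bar p$. So $\|\bar g\|_S^2<2\bar p$ for $f\ne0$, and (3.14) applies with $\omega=1$. □

For H-matrices no reduction is needed.

**Corollary 2.** *Let $A$ be an s.p.d. H-matrix, and form $P$ and $G$ with the local matrices $R_kAR_k^T$. If the weights are balanced for $\langle A\rangle$ with exact solves, then (3.12) holds for $0<\omega\le1$.*

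**Proof.** The symmetric Z-matrix

$$\widetilde S=\begin{pmatrix}A-A_+&-A_+\\-A_+&A-A_+\end{pmatrix}$$

acts as $\langle A\rangle$ on vectors $(x,x)$ and as $A$ on vectors $(x,-x)$. Hence it is a Stieltjes matrix. Duplicate the blocks, the weights and the vector $v$. The duplicated weights satisfy (3.2) for $\widetilde S$. Apply Theorem 1 to $\widetilde S$ and restrict to vectors $(x,-x)$. □

We close with two examples. In both, $G$ has a negative eigenvalue. Thus, for every $\omega>0$, the symmetric method diverges and $\|I-\omega PA\|_A>1$.

(i) *Without the reduction, no weights may work.* Let $A$ be the $3\times3$ matrix with unit diagonal and all other entries equal to $a$, where $\sqrt{8/9}<a<1$. It is s.p.d. Use the blocks of $A$ itself on $\Omega_1=\{1,2\}$ and $\Omega_2=\{2,3\}$. The weights must have the form $e_1=(1,t,0)^T$ and $e_2=(0,1-t,1)^T$. For every $t$,

$$\det\big((1-a^2)G\big)=1-\frac{a^2}{4}\big[(1+t)^2+(2-t)^2\big]\le1-\frac{9a^2}{8}<0 .$$

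(ii) *The customary weights can fail for a Stieltjes matrix.* Let $A=S=\operatorname{tridiag}(-1,2,-1)$ have order $3m$. Use exact solves on $\Omega_1=\{1,\dots,2m\}$ and $\Omega_2=\{m+1,\dots,3m\}$. Suppose that $e_{1,j}-e_{1,j+1}\ge1/2$ for some $j$ with $m\le j\le3m/2$. This includes Boolean weights switching in the middle of the overlap, and weights equal to $1/2$ throughout the overlap.

Let $f$ be the $j$th unit vector minus the $(j+1)$st, and let $f'$ be the $m$th unit vector. Each local inverse has entries $\min(i,l)(2m+1-\max(i,l))/(2m+1)$ in its own numbering. Consequently

$$|f^TPf|\le2,\qquad |f'^TPf|\le1,\qquad 0<f'^TPf'\le m,\qquad f^TPf'\ge m/8 .$$

For large $m$ we have $(f^TGf')^2>(f^TGf)(f'^TGf')$, so $G$ is indefinite. On the same blocks, the weights with $e_{1,i}=(2m+1-i)/(m+1)$ in the overlap are balanced for $v=\mathbf 1$, and Theorem 1 applies to them.
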